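# The Complexity of Subset Queries for Ordered Gapped Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a teacher can answer the subset queries used in learning *ordered gapped tree patterns*, OGT, and their unions, OGF, under the into-matching semantics. We show that inclusion for both classes is decidable, and $\Pi_2^p$-complete, over every finite or infinite alphabet. The smallest counterexample may be an exponentially large tree, but there is always one of polynomial size when equal subtrees are shared. The upper bound extends to Boolean combinations of patterns with inequalities between subtrees. In contrast, inclusion is undecidable over every finite alphabet if nodes with exactly one child are forbidden. We also show that forests with repeated variables are not polynomial time learnable from equivalence and subset queries over an infinite alphabet.

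**Keywords:** Query learning, subset queries, tree patterns, inclusion problem, subtree equality

## 1 Introduction

Query languages for semi-structured data use patterns that skip over paths, ignore irrelevant children, and compare whole subtrees. The ordered gapped tree patterns of Arimura, Sakamoto, and Arikawa [4] combine these three features by adding gaps to the into-matching semantics of Amoth, Cull, and Tadepalli [1]. The learning algorithms of [4] repeatedly ask a teacher whether the language of a pattern is included in the target language.

In this paper, we ask whether the teacher can compute the answer. The report [4] proves that membership is NP-complete, and treats a subset query over an infinite alphabet as a matching test. The two tests differ, however, once a variable is repeated (Section 2.2). Over a finite alphabet, even decidability is not evident.

For string patterns with repeated variables, inclusion is undecidable by Jiang *et al.* [12], and Freydenberger and Reidenbach [11] proved this for fixed alphabets. For ranked terms with equality and the subterm relation, the $\exists\forall$ theory is undecidable by Venkataraman [17] and Treinen [16]. For XPath patterns without variables, Miklau and Suciu [13] showed that containment is coNP-complete. Deutsch and Tannen [10] and David *et al.* [9] obtained $\Pi_2^p$ bounds for patterns whose variables range over atomic data values, in the latter case for Boolean combinations. Inequalities between such values lead to undecidability [6, 9, 15]. Bourhis *et al.* [7] studied equality of whole subtrees in a logic for JSON, where satisfiability is NP-complete for deterministic navigation and undecidable with nondeterminism and recursion.

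The usual proof of an upper bound for containment, as in Neven and Schwentick [15], deletes from a counterexample every branch that the matching does not need. This fails for subtree equality, because a deletion can make two different subtrees equal. Accidental equalities are also the main obstacle in ground reducibility, which Comon and Jacquemard [8] proved EXPTIME-complete.

We prove the following results.

- Every satisfiable Boolean combination of patterns, even with inequalities, is satisfied by a tree whose representation with shared subtrees has polynomial size (Theorem 6).
- Inclusion for OGT and OGF is $\Pi_2^p$-complete over every alphabet (Theorem 8).
- Over every finite alphabet, the smallest counterexample to an inclusion between two patterns can have exponentially many nodes (Theorem 10).
- Over every finite alphabet, inclusion between two patterns is undecidable on trees in which no node has exactly one child (Theorem 11).
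- Over an infinite alphabet, OGF is not polynomial time learnable from equivalence and subset queries (Theorem 12).

Theorem 6 is the main result, and we know of no earlier decidability result that covers it. Its proof makes use of the accidental equalities. If a child cannot be deleted from a minimal counterexample because an equality would arise, then the result of the deletion already occurs in the counterexample. This closure property leaves room for only polynomially many distinct subtrees with a branching root.

Theorem 12 contradicts Theorem 13 of [4] as stated. The conference version [5] announces the forest result only without repeated variables, and our theorem shows that this restriction cannot be dropped.

Section 2 gives the definitions. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats learning, and Section 6 concludes.

## 2 Preliminaries

Fix a nonempty alphabet $\Sigma$, finite or countably infinite, and a letter $a\in\Sigma$. Trees are finite, ordered, and unranked, with labels in $\Sigma$. The *degree* of a node is its number of children. A *chain node* has degree one, and a tree without chain nodes is *chain-free*.

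### 2.1 Patterns and dags

An *ordered gapped tree pattern* (*pattern*, for short) is an ordered tree whose internal nodes carry constants from $\Sigma$ or gaps, and whose leaves carry constants or variables. Variables may be repeated. Gaps are never repeated, so we write each of them as $\ast$. The size of a pattern is its number of nodes. A *forest* is a finite set of patterns.

We abbreviate $a(t_1,\dots,t_k)$ to $\langle t_1,\dots,t_k\rangle$. Each occurrence of $\bullet$ denotes a variable that occurs nowhere else.

A *dag* is a finite rooted acyclic graph in which every node is reachable from the root and has a label in $\Sigma$ and an ordered list of outgoing edges. Parallel edges are allowed, and the degree counts outgoing edges. Each node unfolds to a tree.

A dag is *reduced* if no two nodes have both the same label and the same list of children. By induction on height, distinct nodes of a reduced dag unfold to distinct trees. Every tree is the unfolding of a reduced dag, whose nodes are its distinct subtrees.

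### 2.2 Matching semantics

We state the into-matching semantics for dags. On trees it is Definition 1 of [4], with the order condition for a gap applied to the first edge of its path.

**Definition 1** A *matching* from a pattern $p$ to a dag $D$ assigns a node $\phi(u)$ of $D$ to each node $u$ of $p$. To each non-root $u$ it also assigns a nonempty path $\pi(u)$ from the image of the parent of $u$ to $\phi(u)$. The following conditions must hold.

1. The root maps to the root.
2. The paths of the children of a node begin with distinct edges, in the order of those children.
3. A constant node maps to a node with the same label.
4. Occurrences of the same variable map to nodes with identical unfoldings.
5. The path $\pi(u)$ is a single edge unless $u$ is a gap.

The language $L(p)$ is the set of trees that $p$ matches, and $L(T)=\bigcup_{p\in T}L(p)$ for a forest $T$. A *pattern with inequalities* also has constraints $x\ne y$, which require the images of $x$ and $y$ to have different unfoldings.

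**Lemma 1** *A pattern, possibly with inequalities, matches a dag if and only if it matches the unfolding. For reduced dags this can be tested in NP.*

Proof: The nodes of the unfolding are the paths from the root. Sending a path to its last node preserves labels, unfoldings, and ordered outgoing edges, so it projects a matching to the dag. Conversely, a matching to the dag lifts by concatenating the paths $\pi(u)$ along each branch of the pattern. In a reduced dag, unfoldings are compared by comparing nodes, so a guessed matching can be checked in polynomial time. ■

**Example.** Over every alphabet,
$$L(\langle a,a\rangle)\subseteq L(\langle x,x\rangle)\cup L(\langle\langle\bullet\rangle\rangle).\tag{1}$$
Indeed, either the two constant leaves map to leaves, which are then equal, or one of them maps to a node with a child. Neither language on the right suffices alone, as the trees $\langle\langle a\rangle,a\rangle$ and $\langle a,a\rangle$ show.

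In particular, $\langle x,x\rangle$ matches $\langle a,a\rangle$, but its language does not include $L(\langle a,a\rangle)$. Thus Lemma 2(4), Lemma 2(5), and Lemma 12 of [4] fail for repeated variables. We do not use them.

### 2.3 Learning model

We use Angluin's exact learning model [2] with a target forest $T_\ast$. A *subset query* (SQ) presents a pattern $p$ and asks whether $L(p)\subseteq L(T_\ast)$. An *equivalence query* (EQ) presents a forest $H$. The teacher either confirms $L(H)=L(T_\ast)$ or returns a tree in the symmetric difference. A polynomial time learner is deterministic, and at every stage its running time is polynomial in the sizes of the target and of the largest counterexample received.

## 3 Deciding Inclusion of Ordered Gapped Tree Patterns

In this section, patterns may have inequalities, and no bound depends on $\Sigma$.

### 3.1 Outline of the algorithm

Let $P$ and $N$ be finite sets of patterns of total size $n$. We assume $P\neq\emptyset$, adding the pattern $\bullet$ if necessary. A *witness* is a reduced dag matched by every pattern of $P$ and by no pattern of $N$. By Lemma 1, $L(s)\not\subseteq L(T)$ holds exactly when there is a witness for $P=\{s\}$ and $N=T$.

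The algorithm guesses a witness together with matchings for $P$, and checks universally that there is no matching for $N$. Our task is to bound the size of the guess.

For the rest of the section, let $D$ be a witness with the fewest edges. We first bound its branching nodes, and then its paths of chain nodes.

### 3.2 Essential edges

Fix a matching to $D$ for each pattern of $P$, and write $\phi,\pi$ for all of them. The images of $\phi$ are the *anchors*. There are at most $n$ anchors, and the root is one of them.

For a non-root node $u$ of a pattern in $P$, a *$u$-path* is a path that begins with the first edge of $\pi(u)$ and ends at $\phi(u)$. Replacing $\pi(u)$ by any $u$-path gives a matching again.

An edge is *essential for $u$* if it lies on every $u$-path, and *essential* if it is essential for some $u$. Let $k(v)$ be the number of essential edges leaving $v$. We call $v$ a *fork* if $k(v)\ge2$.

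**Lemma 2** *Every node has $k(v)\le n$, and the sum of $k(v)+1$ over all forks is at most $3n(n-1)$.*

Proof: A path leaves $v$ at most once, so at most one edge leaving $v$ is essential for a given $u$. Hence $k(v)\le n$.

Say that $v$ *separates* $u$ and $u'$ if two different edges leaving $v$ are essential for $u$ and for $u'$, respectively. A fork $v$ separates at least $\binom{k(v)}2$ unordered pairs.

Fix a $u$-path and a $u'$-path. All nodes that separate $u$ and $u'$ lie on both paths, and by acyclicity they appear in the same order. Let $v$ precede $v'$ among these nodes. Suppose that $v$ is not the first node of the $u$-path. Replace the part of the $u$-path from $v$ to $v'$ by the corresponding part of the $u'$-path. The result is a $u$-path that avoids an edge essential for $u$, a contradiction.

Thus every separating node but the last is the first node of the $u$-path, and each pair is separated by at most two nodes. It follows that $\sum_v\binom{k(v)}2\le n(n-1)$. Finally, $k+1\le3\binom k2$ for $k\ge2$. ■

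### 3.3 The pruning argument

Minimality gives the following closure property.

**Lemma 3** *If the $i$-th edge leaving $v$ is not essential, then $D$ has a node with the label of $v$ whose list of children is that of $v$ with the $i$-th entry removed.*

Proof: Suppose not. Delete the edge and discard the nodes that become unreachable. The resulting dag $D'$ is reduced, since only the list of $v$ has changed and no other node has its label and its new list.

For every $u$, some $u$-path avoids the deleted edge. Hence all anchors remain reachable and every pattern of $P$ matches $D'$. Since both dags are reduced, every matching to $D'$ is also a matching to $D$. Hence no pattern of $N$ matches $D'$. So $D'$ is a smaller witness, a contradiction. ■

The next lemma is the main step. It covers $D$ by few paths, each with few branching nodes.

**Lemma 4** *$D$ has at most $6n^3$ nodes of degree other than one, and every degree is at most $7n^3$.*

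Proof: For each non-root node $c$, choose a parent $f(c)$ of least degree and an edge $e_c$ from $f(c)$ to $c$. Then

$$\text{every edge leaving } f(c) \text{ other than } e_c \text{ is essential.}\tag{2}$$

Otherwise, Lemma 3 would give a parent of $c$ of smaller degree.

Call $c$ *exceptional* if it is the root or $f(c)$ is a fork. By (2), a fork $v$ in the range of $f$ has degree at most $k(v)+1$. By Lemma 2, there are at most $1+3n(n-1)\le3n^2$ exceptional nodes.

If $c$ is not exceptional, then at most one essential edge leaves $f(c)$. By (2), either $f(c)$ has degree one, or it has degree two and $e_c$ is its only inessential edge. In both cases $f(c)$ determines $c$, so $f$ is injective on the non-exceptional nodes. The nodes of $D$ are therefore partitioned into at most $3n^2$ sequences
$$c_0,c_1,\dots,c_m,$$
where only $c_0$ is exceptional and $f(c_j)=c_{j-1}$ for $j\ge1$.

Let $R(v)$ be the set of anchors reachable from $v$, including $v$ if it is an anchor. Along a sequence we have $R(c_j)\subseteq R(c_{j-1})$. We claim that the inclusion is strict when $c_{j-1}$ has degree two. In that case its edge other than $e_{c_j}$ is essential for some $u$.

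- If $c_{j-1}$ is the first node of the $u$-paths, then it is an anchor, and it is not in $R(c_j)$.
- Otherwise, $\phi(u)$ is in $R(c_{j-1})$ but not in $R(c_j)$. For if it were reachable from $c_j$, a $u$-path could leave $c_{j-1}$ by $e_{c_j}$ and avoid the essential edge.

This proves the claim. As there are at most $n$ anchors, each sequence has at most $n+1$ nodes of degree other than one, counting $c_m$. The total is at most $3n^2(n+1)\le6n^3$.

A node of degree $d>n$ has an inessential edge, so by Lemma 3 there is also a node of degree $d-1$. Hence all the degrees $n+1,\dots,d$ occur, and $d\le n+6n^3\le 7n^3$. ■

### 3.4 The shrinking argument

A node of $D$ is *plain* if it is not an anchor and has exactly one incoming and one outgoing edge. A *segment* is a maximal path of plain nodes. We bound segments by a pumping argument that does not move the image of any variable.

**Lemma 5** *Every segment has $O(n^4)$ nodes.*

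Proof: Let $v_1,\dots,v_m$ be a segment, and let $\lambda_i$ be the word of labels of $v_1,\dots,v_i$. Let $W$ consist of the empty word and the label words of all downward paths of internal nodes in patterns of $N$. These are words over $\Sigma\cup\{\ast\}$ of length at most $n$. The set $W$ is closed under taking factors and has at most $n^2$ elements.

Let $S_i$ be the set of words in $W$ from which $\lambda_i$ can be obtained by replacing each $\ast$ with a nonempty word. We first show that $S_1,\dots,S_{m-1}$ are distinct.

Suppose that $S_i=S_j$ with $i<j<m$. Form $D'$ by removing $v_{i+1},\dots,v_j$ and making $v_{j+1}$ the child of $v_i$. Only the list of $v_i$ changes, and no other node has the child $v_{j+1}$, so $D'$ is reduced. The anchors survive, and the fixed matchings change only by shortening gap paths. Thus every pattern of $P$ matches $D'$.

Suppose that some $q\in N$ matches $D'$. We turn this matching into a matching to $D$. Consider each node $u$ of $q$ whose path uses the new edge $(v_i,v_{j+1})$. If $u$ is a gap, reinsert the removed nodes into its path.

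If $u$ is not a gap, it maps to $v_{j+1}$ and its parent maps to $v_i$. Let $u_1,\dots,u_h$, from top to bottom, be the proper ancestors of $u$ that map into the segment. They are consecutive, and each has a single child because its image has degree one. The path of $u_1$ starts outside the segment and enters it at $v_1$. Hence the label word of $u_1,\dots,u_h$ belongs to $S_i$, and so to $S_j$. We can therefore remap these nodes into $v_1,\dots,v_j$, with $u_h$ at $v_j$, keeping the path of $u_1$ unchanged as far as $v_1$. The node $u$ stays at $v_{j+1}$.

A branch of $q$ uses the new edge at most once, and remapped nodes have a single child. So the changes for different $u$ do not interfere. No variable moves and both dags are reduced, so equalities and inequalities are preserved. Thus $q$ matches $D$, which is impossible. It follows that $D'$ is a smaller witness, and this contradiction proves distinctness.

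It remains to count the sets $S_i$. Let $G_i$ consist of the words of $S_i$ that end in $\ast$. Since $G_i\subseteq G_{i+1}$, the positions $1,\dots,m-1$ split into at most $n^2+1$ intervals on which $G_i$ is constant.

Let $i$ be a position after the first $n$ positions of its interval. A word of $W$ without $\ast$ is too short to belong to $S_i$. Any other word has the form $\beta\gamma$, where $\beta$ ends in $\ast$ and $\gamma$ contains no $\ast$. It belongs to $S_i$ exactly when $\gamma$ is a suffix of $\lambda_i$ and $\beta\in G_{i-|\gamma|}=G_i$. So, at these positions of the interval, $S_i$ is determined by the longest suffix of $\lambda_i$ in $W$. By distinctness, each interval has at most $n+n^2$ positions. ■

### 3.5 Analysis

**Theorem 6** *Let $\Sigma$ be any alphabet, and let $P,N$ be finite sets of patterns with inequalities, of total size $n$. If some tree is matched by every pattern of $P$ and by no pattern of $N$, then there is such a tree whose reduced dag has $O(n^{10})$ edges.*

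Proof: By Lemma 4, $O(n^6)$ edges of $D$ leave nodes of degree at least two. Counting the edges in two ways gives
$$\sum_{v\ne\text{root}}(\operatorname{indeg}v-1)=1+\sum_v(\deg v-1)=O(n^6).$$
So $O(n^6)$ nodes have more than one incoming edge. As there are at most $n$ anchors, $O(n^6)$ edges leave nodes that are not plain. Each segment is entered by its own such edge, so there are $O(n^6)$ segments. Lemma 5 gives the bound. ■

**Corollary 7** *Over every alphabet, inclusion and equivalence of Boolean combinations of patterns with inequalities are in $\Pi_2^p$.*

Proof: To refute an inclusion or an equivalence, guess truth values of the patterns that violate it. These define $P$ and $N$. Then guess a reduced dag of the size given by Theorem 6. If $\Sigma$ is infinite, labels not occurring in the patterns can be renamed injectively to have short codes. By Lemma 1, the conditions for $P$ are in NP and those for $N$ are in coNP. ■

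## 4 Lower Bounds

From now on, patterns have no inequalities. Every gap in our constructions has exactly one child.

### 4.1 Hardness of subset queries

The inclusion (1) lets a constant pattern act as a universal quantifier. The clause patterns below follow Proposition 3 of [4].

**Theorem 8** *Over every alphabet, inclusion for OGT, inclusion for OGF, and equivalence for OGF are $\Pi_2^p$-complete. Hardness holds without gaps and with $a$ as the only constant.*

Proof: The upper bounds follow from Corollary 7. Since $L(s)\subseteq L(t)$ is equivalent to $L(\{s,t\})=L(\{t\})$, it suffices to prove hardness for inclusion between two patterns.

Consider a formula $\forall X_1\cdots X_m\,\exists X_{m+1}\cdots X_r\,F$, where $F$ is a CNF with three distinct variables in each clause. The pattern $s$ uses two variables $c_0,c_1$ as truth values. For $i\le m$, put
$$s_i=\Big\langle\ \big\langle\langle c_0,c_0\rangle,c_0\big\rangle,\ \ \big\langle\langle a,a\rangle,c_0,c_1\big\rangle,\ \ \big\langle\langle\langle a\rangle\rangle,c_1\big\rangle\ \Big\rangle,$$
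$$t_i=\Big\langle\ \big\langle\langle z_i,z_i\rangle,x_i\big\rangle,\ \ \big\langle\langle\langle\bullet\rangle\rangle,x_i\big\rangle\ \Big\rangle.$$
For a clause $C$ on $X_i,X_j,X_k$, let $t_C=\langle\langle x_i,x_j,x_k\rangle\rangle$. Let $s_C$ have root $a$ and one child $\langle c_\alpha,c_\beta,c_\gamma\rangle$ for each assignment $(\alpha,\beta,\gamma)$ that satisfies $C$. The pattern $s$ has root $a$ and all the $s_i$ and $s_C$ as children. The pattern $t$ has root $a$ and all the $t_i$ and $t_C$ as children, in the same order.

Suppose that the formula is true, and fix a matching from $s$ to a tree. Apply (1) to the image of $\langle a,a\rangle$ in $s_i$.

- If $\langle\langle\bullet\rangle\rangle$ matches it, then $t_i$ can use the images of the first two children of $s_i$, with $x_i$ taking the value of $c_0$.
- Otherwise $\langle z_i,z_i\rangle$ matches it, and $t_i$ can use the last two, with $x_i$ taking the value of $c_1$.

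This assigns $X_1,\dots,X_m$. An extension satisfying $F$ lets every $t_C$ match as well, so $t$ matches the tree.

Suppose instead that the assignment $(b_1,\dots,b_m)$ has no satisfying extension. In $s$, substitute $a$ for $c_0$ and $\langle a\rangle$ for $c_1$. Whenever $b_i=0$, also replace $\langle a,a\rangle$ in the middle child of $s_i$ by $\langle\langle a\rangle,a\rangle$. The resulting tree $w$ is in $L(s)$.

The roots of $t$ and $w$ have the same degree, so a matching from $t$ to $w$ would pair their children in order. Neither $\langle z_i,z_i\rangle$ nor $\langle\langle\bullet\rangle\rangle$ matches a truth value. The pattern $t_i$ cannot use the first and third children together, since $x_i$ would take both values. It can use the first two only if $b_i=0$, and the last two only if $b_i=1$. Hence $x_i$ takes the value of $c_{b_i}$. The patterns $t_C$ would then give a satisfying extension, so $w\notin L(t)$. ■

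In particular, no relation between patterns that can be checked in NP characterizes inclusion, unless NP = coNP.

### 4.2 Eliminating unions

Miklau and Suciu [13] reduce containment in a union of XPath patterns to containment in one pattern. The next lemma adapts their idea, using sibling order and one repeated variable.

**Lemma 9** *Let $s$ and the members of $T=\{t_1,\dots,t_k\}$, $k\ge2$, have constant roots and total size $n$. One can construct patterns $\hat s,\hat t$ of size $O(n+k^2)$ with the following properties.*

1. *Every tree in $L(\hat s)\setminus L(\hat t)$ has a subtree in $L(s)\setminus L(T)$.*
2. *If $L(s)\setminus L(T)$ contains a tree $w$, then $L(\hat s)\setminus L(\hat t)$ contains a tree, which is chain-free if $w$ is.*

Proof: Rename variables so that the given patterns share none, and take new variables $y,c_1,\dots,c_k$. For $i\le j$, put $\tau_{i,j}=\langle c_i,c_i,\dots,c_j,c_j\rangle$. Let $\hat s$ have root $a$ and the $2k-1$ children
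$$\langle\tau_{2,k},t_1\rangle,\dots,\langle\tau_{k,k},t_{k-1}\rangle,\quad\langle\tau_{1,k},s\rangle,\quad\langle\tau_{1,1},t_2\rangle,\dots,\langle\tau_{1,k-1},t_k\rangle.$$
Let $\hat t=\big\langle\langle\langle y\rangle,t_1\rangle,\dots,\langle\langle y\rangle,t_k\rangle\big\rangle$. Exactly $k$ children of $\hat s$ contain $c_i$, and their second components are, in order,
$$t_1,\dots,t_{i-1},\ s,\ t_{i+1},\dots,t_k.$$

Take a matching from $\hat s$ to a tree. If some $t_i$ matches the subtree at the image of the root of $s$, then $\hat t$ matches the whole tree, with $y$ taking the value of $c_i$. This proves property 1.

For property 2, replace the $c_i$ in $\hat s$ by distinct chain-free trees, $s$ by $w$, and each $t_j$ by a chain-free member of $L(t_j)$. Such a member is obtained by replacing gaps and variables by $a$ and adding a leaf below each chain node. The resulting tree is in $L(\hat s)$, and it is chain-free if $w$ is. A matching from $\hat t$ would give $y$ the value of some $c_i$ and use exactly the $k$ children listed above. Then $t_i$ would match $w$, which is impossible. ■

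For a pattern $p$ with a constant root, let $\mathit{Any}(p)=\{p,\langle p\rangle,\langle\ast(p)\rangle\}$. A tree with root label $a$ is in $L(\mathit{Any}(p))$ exactly when $p$ matches one of its subtrees. For finite $\Sigma$, let $O$ be the union of the forests $\mathit{Any}(b)$ over all letters $b\ne a$. A tree with root label $a$ avoids $L(O)$ exactly when all its labels are $a$.

### 4.3 The size of counterexamples

The sharing of subtrees in Theorem 6 is necessary.

**Theorem 10** *Let $\Sigma$ be finite. For every $n\ge1$, there are patterns $s,t$ of size $O(n)$ such that $L(s)\setminus L(t)$ is nonempty and all its trees have at least $2^n$ nodes.*

Proof: Define the complete binary trees by $B_0=a$ and $B_{i+1}=\langle B_i,B_i\rangle$. Define patterns $H_0=\bullet$, $H_{i+1}=\langle H_i\rangle$, $C_0=\langle x_0\rangle$, and $C_{i+1}=\langle x_{i+1},C_i\rangle$. Put
$$s'=\big\langle\,C_n,\ \langle\langle x_0\rangle,\dots,\langle x_n\rangle\rangle,\ \langle x_0,\dots,x_n\rangle\,\big\rangle.$$
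Let $T$ consist of $O$ and the following seven patterns.

- (a) $\langle H_{n+2},\bullet,\bullet\rangle$
- (b) $\langle\bullet,\langle\langle\bullet,\bullet\rangle\rangle,\bullet\rangle$
- (c) $\langle\bullet,\langle y,y\rangle,\bullet\rangle$
- (d) $\langle\bullet,\bullet,\ast(\langle\bullet,\bullet,\bullet\rangle)\rangle$
- (e) $\langle\bullet,\langle y\rangle,\ast(y)\rangle$
- (f) $\langle\bullet,\langle\langle y\rangle,\langle z\rangle\rangle,\ast(\langle y,z\rangle)\rangle$ and $\langle\bullet,\langle\langle y\rangle,\langle z\rangle\rangle,\ast(\langle z,y\rangle)\rangle$

Substitute $B_i$ for $x_i$ in $s'$. The first child of the root then has height $n+1$. The children of the second are distinct and have degree one. Every proper subtree of the third is some $B_j$. Hence this tree is in $L(s')\setminus L(T)$.

Now take any tree in $L(s')\setminus L(T)$, and let $w_i$ be the value of $x_i$ under a matching from $s'$. All labels are $a$. Since $x_i$ has depth $n-i+1$ in $C_n$, (a) implies that $w_i$ has height at most $i$. By (b), the image of $\langle x_i\rangle$ in the second child is exactly $\langle w_i\rangle$. By (c), the $w_i$ are distinct.

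We show that $w_i=B_i$ by induction on $i$. Consider an internal node of $w_i$ whose child subtrees are all complete binary trees. They have height less than $i$, so they are among $w_0,\dots,w_{i-1}$. The node has at most two children by (d), it does not have just one by (e), and its two child subtrees are equal by (f). Working up from the leaves, we get $w_i=B_h$ for some $h\le i$. Distinctness gives $h=i$.

So the tree contains $B_n$. As $T$ has a constant number of members, Lemma 9 completes the proof. ■

### 4.4 Trees without chain nodes

Lemma 3 relies on the freedom to create chain nodes. Without it, no algorithm exists.

**Theorem 11** *Let $\Sigma$ be finite, possibly with one letter. Given patterns $s,t$, it is undecidable whether every chain-free tree in $L(s)$ belongs to $L(t)$.*

Proof: We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable [14]. Let the states be $0,\dots,r-1$, with initial state $0$. A non-halting state tests one counter for zero, chooses the next state accordingly, and adds fixed numbers $e_1,e_2\in\{-1,0,1\}$ to the counters. We may assume that the counters never become negative.

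By Lemma 9, it suffices to construct $s'$ and $T$, with constant roots, such that $L(s')\setminus L(T)$ contains a chain-free tree exactly when the machine halts.

*Lists.* Define the numerals by $\overline0=a$ and $\overline{m+1}=\langle\overline m,a\rangle$. Write
$$[p_1,\dots,p_k\mid p]=\langle p_1,\langle p_2,\dots\langle p_k,p\rangle\dots\rangle\rangle.$$
A *list* is a tree $[\overline{m_1},\dots,\overline{m_k}\mid a]$. Put into $T$ the forests $O$, $\mathit{Any}(\langle\bullet,\bullet,\bullet\rangle)$, and $\mathit{Any}(\langle\langle\bullet,\langle\bullet\rangle\rangle,\bullet\rangle)$.

Lists avoid these forests. Conversely, a chain-free tree with root label $a$ that avoids them is binary, and the right child of every internal left child is a leaf. So every left child is a numeral, and the tree is a list. Add $\langle\langle\bullet\rangle,\bullet\rangle$ to $T$, which forces the first entry to be $0$.

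*Tests on entries.* Put $\sigma(p)=\langle p,\bullet\rangle$. Used as an entry, $\sigma(p)$ matches $\overline m$ exactly when $m\ge1$ and $p$ matches $\overline{m-1}$. Likewise, $\ast(x)$ matches $\overline m$ exactly when the value of $x$ is a smaller numeral. Define
$$E_0=\{(x,\ast(x)),\ (\ast(x),x)\},\qquad E_1=\{(x,x),\ (\ast(x),x),\ (x,\sigma(\ast(x)))\},$$
and obtain $E_{-1}$ by reversing the pairs of $E_1$. Some pair in $E_e$ matches the entries $(m,m')$ exactly when $m'\ne m+e$.

For $k\ge2$, put
$$V(p_1,\dots,p_k\mid p)=\langle z,\ast([p_1,\dots,p_k\mid p])\rangle.$$
On a list beginning with $0$, the variable $z$ takes the value $a$. Hence $\sigma^j(z)$ matches only the entry $j$, while $\sigma^j(\bullet)$ matches every entry that is at least $j$. Since $k\geq2$, the bracketed pattern matches no numeral. So $V$ tests $k$ consecutive entries, starting at the third entry or later. Taking $p=z$ requires the list to end after them.

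*Computations.* We encode a configuration $(q,c,d)$ by the entries $q,\ r+c,\ r+d$. Let
$$s'=[z,z,z,\sigma^r(z),\sigma^r(z)\mid\bullet].$$
Thus a list in $L(s')\setminus L(T)$ begins with $0,0$ and the initial configuration. For each non-halting state $q$, with increments $e_1,e_2$, write $Q=\sigma^q(z)$ and add the following patterns to $T$.

1. *The list ends too early:* $V(Q,\bullet,\bullet\mid z)$, $V(Q,\bullet,\bullet,\bullet\mid z)$, and $V(Q,\bullet,\bullet,\bullet,\bullet\mid z)$.
2. *A counter is wrong:* $V(Q,p,\bullet,\bullet,p'\mid\bullet)$ for $(p,p')\in E_{e_1}$, and $V(Q,\bullet,p,\bullet,\bullet,p'\mid\bullet)$ for $(p,p')\in E_{e_2}$.
3. *The next state is wrong:* $V(Q,p,\bullet,p'\mid\bullet)$ if $q$ tests the first counter, and $V(Q,\bullet,p,p'\mid\bullet)$ if it tests the second. Here either $p=\sigma^r(z)$ and $q'$ is the successor on zero, or $p=\sigma^{r+1}(\bullet)$ and $q'$ is the other successor. In both cases, $p'$ ranges over $\sigma^{q'+1}(\bullet)$ and all $\sigma^j(z)$ with $j<q'$.

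If the machine halts, take the list of $0,0$ followed by its computation. From the third entry on, only state entries are smaller than $r$. Every non-halting configuration is followed by its successor, so no pattern of $T$ matches. This list is a chain-free tree in $L(s')\setminus L(T)$.

Conversely, a chain-free tree in $L(s')\setminus L(T)$ is a list that begins with $0,0$ and the initial configuration. By induction, groups 1–3 force it to continue with the next configuration as long as the state is non-halting. The list is finite, so the machine halts. ■

## 5 Learning Ordered Gapped Forests

The difference between matching and inclusion also affects the learner. In the proof below, equivalence queries are answered by Angluin's method of approximate fingerprints [3]. The additional point is that one repeated variable makes subset queries almost uninformative.

**Theorem 12** *Let $\Sigma$ be infinite. OGF is not polynomial time learnable using EQ and SQ. This holds even for targets whose patterns have height one, no gaps, and at most one repeated variable.*

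Proof: Let $k\ge2$ and $n=2k^2$, and take distinct letters $b_1,d_1,\dots,b_n,d_n$ other than $a$. For a $k$-element set $J\subseteq\{1,\dots,n\}$, put
$$t_J=\langle p_1,\dots,p_n,q_1,\dots,q_n\rangle,\qquad (p_i,q_i)=\begin{cases}(x,b_i)&\text{if } i\in J,\\ (a,\bullet)&\text{otherwise.}\end{cases}$$
Let $t_0=\langle\bullet,\dots,\bullet\rangle$ have $2n+1$ children. Each tuple $(J_1,\dots,J_k)$ defines a target $\{t_0,t_{J_1},\dots,t_{J_k}\}$ of size $O(k^3)$. We describe a teacher each of whose answers is wrong for at most a fraction $k2^{-k}$ of all tuples.

*Subset queries.* Let $p$ be the queried pattern. If its root is not the constant $a$, the answer is *no* for every target. If its root is $a$ and has more than $2n$ children, the answer is always *yes*.

In the remaining case, replace the variables of $p$ by the leaf $b_1$ and the gaps by $a$. Then add leaves below the non-variable children of the root until these have distinct positive degrees. The resulting tree is in $L(p)\setminus L(t_0)$. If $t_J$ matches it, the root has $2n$ children, those at positions in $J$ are equal, and the others among the first $n$ are labeled $a$. So $J$ is exactly the set of $i\le n$ for which the $i$-th child in $p$ is a variable. The answer *no* is therefore wrong for a fraction at most $k/\binom nk\le k2^{-k}$.

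*Equivalence queries.* For $Z\subseteq\{1,\dots,n\}$, let $w_Z$ have root $a$ and $2n$ leaf children. The first $n$ are labeled $a$. Child $n+i$ is labeled $b_i$ if $i\in Z$, and $d_i$ otherwise. Then $t_0$ does not match $w_Z$, and $t_J$ matches it exactly when $J\subseteq Z$.

Let the hypothesis $H$ have fewer than $2^k$ patterns. If $L(H)$ contains some $w_Z$ with $|Z|\le n/2$, return it as a negative counterexample. This is wrong only if some $J_j\subseteq Z$, which holds for a fraction at most $k2^{-k}$.

Otherwise, consider each $p\in H$ that matches some $w_Z$, and let $Z_p=\{i: b_i\text{ occurs in }p\}$. Every $Z$ with $w_Z\in L(p)$ includes $Z_p$. Moreover, $p$ matches $w_{Z_p}$, since the relabeled leaves are images neither of constants nor of repeated variables. Hence $|Z_p|>n/2$.

Repeatedly choose an index that lies in at least half of the sets $Z_p$ not yet met. This gives a set $Y$ of at most $k$ indices that meets them all. For the complement $Z$ of $Y$, we have $w_Z\notin L(H)$. Return $w_Z$ as a positive counterexample. This is wrong only if every $J_j$ meets $Y$, which holds for a fraction at most $(k^2/n)^k=2^{-k}$.

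*Counting.* After at most $2^k/(2k)$ such queries, at least half of the $\binom nk^k\ge(2k)^k$ tuples remain consistent. The target language determines the set $\{J_1,\dots,J_k\}$, so at most $k^k$ tuples define the same language. Thus two inequivalent targets remain.

On some target, therefore, a learner must make more than $2^k/(2k)$ queries or write a hypothesis with at least $2^k$ patterns. All counterexamples up to that point have size $O(k^2)$, so its running time is not polynomial. ■

## 6 Conclusion

We have shown that subset queries for ordered gapped tree patterns can be answered over every alphabet, and that answering them is $\Pi_2^p$-complete. Counterexamples can always be written in polynomial size if subtrees are shared. Over a finite alphabet they can be exponentially large without sharing, and forbidding chain nodes makes the problem undecidable.

We have not tried to optimize the exponent in Theorem 6. It remains to determine which schemas for the input trees preserve decidability. Theorem 12 does not cover membership queries, and we do not settle here whether they make forests with repeated variables learnable over an infinite alphabet.
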